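\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Cc}{\mathcal C}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The codivergences that satisfy the data-processing inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derumigny and Schmidt-Hieber proved that Markov kernels decrease the $\chi^2$-divergence matrix in the positive semi-definite order. We determine all codivergences with this property that are finite whenever the $\chi^2$-divergences are. The inequality for $2\times2$ matrices already forces the codivergence to be a function $F$ of the $\chi^2$-codivergence. No continuity, measurability or integral form is assumed. For each matrix size we give a necessary and sufficient condition on $F$, and each size is strictly more restrictive than the previous one. The inequality holds for all sizes exactly when $F$ is a power series with non-negative coefficients. We also obtain a version for arbitrary domains of finiteness, the solutions that obey a product formula, and optimal contraction constants.
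\end{abstract}

\section{Introduction}

A measure of statistical information should not increase when the data are passed through a Markov kernel. For divergences this is a mild requirement, met by every $f$-divergence. For Riemannian metrics it is a severe one, since by \v Cencov's theorem it leaves only the multiples of the Fisher metric \cite{cencov}.

Codivergences, introduced by Derumigny and Schmidt-Hieber \cite{DSH}, lie between these two notions. A codivergence $D(P_0|P_1,P_2)$ resembles an inner product of $P_1-P_0$ and $P_2-P_0$ near $P_0$, but it need not be bilinear. Its divergence matrices $D(P_0|P_1,\dots,P_M):=(D(P_0|P_j,P_k))_{1\le j,k\le M}$ occur in lower bounds for the bias-variance trade-off \cite{DSHbv}. Theorem 4.1 of \cite{DSH} establishes the data-processing inequality
\begin{equation}\label{eq:dpi}
D(KQ_0|KQ_1,\dots,KQ_M)\le D(Q_0|Q_1,\dots,Q_M)
\end{equation}
for one codivergence, namely $\chi^2(P_0|P_1,P_2)=\int (dP_1/dP_0)\,dP_2-1$.

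In this article we turn that theorem into an equivalence. Suppose that $D$ is finite whenever the $\chi^2$-divergences are. Our main result, Theorem~\ref{thm:main}, shows that \eqref{eq:dpi} holds for all $M$ if and only if
\[
D(P_0|P_1,P_2)=\sum_{k\ge1}a_k\,\chi^2(P_0|P_1,P_2)^k\qquad\text{with all }a_k\ge0 .
\]
It also characterizes the solutions for each fixed $M\ge2$. All of them are functions of $\chi^2(P_0|P_1,P_2)$, so most of the freedom available for $M=1$ is lost at $M=2$. In particular, neither the Kullback--Leibler divergence nor the squared Hellinger distance is the diagonal of a solution.

Concerning earlier characterizations, the extensions of \v Cencov's theorem in \cite{AJLS,Le,nagaoka} deal with metrics and tensors, for which multilinearity is part of the hypothesis. The results of \cite{MPST,haapasalo} describe scalar divergences that are monotone and additive, and \cite{CCY} describes the $f$-divergences that tensorize. Power series with non-negative coefficients are familiar from Schoenberg's theorem \cite{schoenberg}. They also characterize the $f$-divergences whose mutual information matrices are positive semi-definite \cite{robertson}.

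Apart from \cite{DSH}, the closest work is that of FitzGerald and Horn \cite{FH} and Hiai \cite{hiai} on real functions that preserve the matrix order when applied entrywise. Our conditions on $F$ are the counterparts of Hiai's, and we adapt his arguments for fixed $M$. His theorems cannot be applied directly, because $\chi^2$-divergence matrices form a proper subset of the positive semi-definite cone. The main new point is the step that comes before: an arbitrary function of three probability measures satisfying \eqref{eq:dpi} depends on them through a single number.

Section~\ref{sec:mono} sets up the problem and gives this reduction for bounded likelihood ratios. Section~\ref{sec:all} derives the power series on an arbitrary domain. The main theorem is stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:explicit} applies it to product formulas and contraction constants. Three classical results that we use are recalled in Section~\ref{sec:facts}.

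\medskip\noindent
\textit{Notation:} Sample spaces are standard Borel. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. We write $F[A]:=(F(A_{jk}))_{j,k}$, and $A\circ B$ and $A^{\circ\beta}$ for entrywise products and powers. We set $\Delta_hF(x):=F(x+h)-F(x)$ and $X_\Gc:=E[X|\Gc]$. A \emph{sign} is a random variable that is uniform on $\{-1,1\}$.

\section{Monotone codivergences}\label{sec:mono}

\subsection{Domains and monotonicity}

A codivergence may take the value $+\infty$, so we keep track of where it is finite. A \emph{domain} is a class $\Dc$ of pairs $(P_0,P)$ of probability measures with $P\ll P_0$ that is stable under Markov kernels and contains a pair with $P\ne P_0$. The principal example is
\[
\Dc_{\chi^2}:=\{(P_0,P):\ P\ll P_0,\ dP/dP_0\in L^2(P_0)\},
\]
which is exactly where $\chi^2$-divergence matrices are finite.

\begin{defi}
A \emph{pre-codivergence} on $\Dc$ assigns a real number $D(P_0|P_1,P_2)$ to every triple with $(P_0,P_1),(P_0,P_2)\in\Dc$, is symmetric in $P_1,P_2$, and satisfies $D(P_0|P_0,P_0)=0$. It is \emph{$M$-monotone} if \eqref{eq:dpi} holds for all Markov kernels $K$ and all $(Q_0,Q_1),\dots,(Q_0,Q_M)\in\Dc$. It is \emph{monotone} if it is $M$-monotone for every $M$.
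\end{defi}

Compared with \cite[Definition 2.2]{DSH}, we require neither non-negativity of the diagonal nor a local bilinear expansion. Taking principal submatrices shows that $(M+1)$-monotonicity implies $M$-monotonicity. Taking a constant kernel shows that the $M\times M$ divergence matrices of an $M$-monotone $D$ are positive semi-definite.

It is convenient to work with likelihood ratios. A \emph{density} is a random variable $X\ge0$ with $E[X]=1$ on a probability space $(\Omega,P)$. It is \emph{admissible} if $(P,XP)\in\Dc$. For admissible densities on the same space, put
\[
d(X,Y):=D(P|XP,YP),\qquad d(X):=d(X,X).
\]
For the $\chi^2$-codivergence, $d(X,Y)=\Cov(X,Y)$. A Markov kernel acts on densities as a conditional expectation: if $(x,y)$ has law $Q_0(dx)K(x,dy)$, then
\begin{equation}\label{eq:cond}
\frac{dKQ_j}{dKQ_0}(y)=E\Big[\frac{dQ_j}{dQ_0}(x)\,\Big|\,y\Big].
\end{equation}

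\begin{lemma}\label{lem:basic}
Let $D$ be $M$-monotone with $M\ge2$. Let $X,Y,X_1,\dots,X_M$ be admissible densities and $\Gc$ a sub-$\sigma$-field.
\begin{enumerate}
\item[(i)] Admissibility depends only on the law of a density, and $d(X,Y)$ depends only on the law of $(X,Y)$.
\item[(ii)] The densities $Y_j:=E[X_j|\Gc]$ are admissible and $(d(Y_j,Y_k))_{j,k}\le(d(X_j,X_k))_{j,k}$. In particular, $0\le d(X_\Gc)\le d(X)$ and
\begin{equation}\label{eq:cs}
\big(d(X,Y)-d(X_\Gc,Y_\Gc)\big)^2\le\big(d(X)-d(X_\Gc)\big)\big(d(Y)-d(Y_\Gc)\big).
\end{equation}
\item[(iii)] If $X$ is $\Gc$-measurable, then
\begin{equation}\label{eq:proj}
d(X,Y)=d(X,Y_\Gc).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $(X,Y)$. The statistic $(X,Y)$ maps $(P,XP,YP)$ to $(\mu,x\mu,y\mu)$, where $x,y$ are the coordinates on $[0,\infty)^2$. A regular conditional distribution of $P$ given $(X,Y)$ maps the second triple back to the first. Using stability of $\Dc$ and \eqref{eq:dpi} in both directions gives (i).

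For (ii), let $\mu$ be the law of $\Y=(Y_1,\dots,Y_M)$. Since $E[X_j|\Y]=Y_j$, the statistic $\Y$ maps $P$ to $\mu$ and $X_jP$ to $y_j\mu$. Now apply \eqref{eq:dpi} and (i). In the situation of (iii), the right-hand side of \eqref{eq:cs} vanishes.
\end{proof}

By (i), we may enlarge the probability space to carry additional random variables, and we do so without comment. Identity \eqref{eq:proj} is an analogue of the fact that an idempotent contraction of a Hilbert space is self-adjoint. Related adjointness properties of Markov maps appear in \cite{neretin} and, for the Fisher metric, in \cite{nagaoka}.

\subsection{Reduction to two-point experiments}

For $0\le a<1<b$, let $Z_{a,b}$ denote a density with values in $\{a,b\}$. Its law is determined by $a$ and $b$, and its variance is $\sigma_{a,b}^2:=(1-a)(b-1)$. It is classical that $Z_{a,b}$ is more informative in the sense of Blackwell \cite{blackwell} than every density with values in $[a,b]$. We combine this with \eqref{eq:proj}. Put
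\[
F_{a,b}(c):=d\big(Z_{a,b},\,1+c\,(Z_{a,b}-1)/\sigma^2_{a,b}\big)
\]
whenever both arguments are admissible densities.

\begin{prop}\label{prop:two}
Let $D$ be $2$-monotone and let $Z_{a,b}$ be admissible. Then every density $X$ with values in $[a,b]$ is admissible, and for every admissible $Y$,
\[
d(X,Y)=F_{a,b}\big(\Cov(X,Y)\big).
\]
\end{prop}

\begin{proof}
Given $(X,Y)$, let $Z=b$ with probability $(X-a)/(b-a)$ and $Z=a$ otherwise. Then $E[Z|X,Y]=X$. Hence $Z$ has the law of $Z_{a,b}$, the density $X$ is admissible, and $\Cov(Z,Y)=\Cov(X,Y)$. Applying \eqref{eq:proj} first to $\sigma(X,Y)$ and then to $\sigma(Z)$ gives
\[
d(X,Y)=d(Z,Y)=d\big(Z,E[Y|Z]\big).
\]
Since $Z$ takes two values, $E[Y|Z]$ is an affine function of $Z$. It therefore equals $1+\Cov(Z,Y)(Z-1)/\sigma_{a,b}^2$.
\end{proof}

\subsection{Examples}

For a measurable $\phi:[0,\infty)\to[0,\infty)$ with $\phi(1)=1$, the covariance-type and correlation-type codivergences $V_\phi$ and $R_\phi$ of \cite{DSH} correspond to
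\[
d(X,Y)=\Cov(\phi(X),\phi(Y))\qquad\text{and}\qquad d(X,Y)=\frac{\Cov(\phi(X),\phi(Y))}{E[\phi(X)]\,E[\phi(Y)]}.
\]

\begin{prop}\label{prop:examples}
\begin{enumerate}
\item[(i)] Let $D$ be $V_\phi$ or $R_\phi$. Suppose that \eqref{eq:dpi} holds for $M=2$ on finite sample spaces whenever both sides are finite. Then $\phi(x)=1-c+cx$ for some $c\in[0,1]$, so that $D=c^2\chi^2$.
\item[(ii)] Let $D$ be $2$-monotone on the domain of densities that are bounded and bounded away from zero. If $d(X)=E[f(X)]$ for a convex function $f$ with $f(1)=0$, then $d(X)=c\Var(X)$ for a constant $c$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:examples}. For the Hellinger codivergence, which is $R_\phi$ with $\phi(x)=\sqrt x$, three points suffice for a counterexample. Take $Q_0=(\frac12,\frac14,\frac14)$, $Q_1=(0,\frac12,\frac12)$, $Q_2=(\frac12,\frac12,0)$ and merge the last two points. The $(1,1)$ entry of the divergence matrix stays equal to $1$, while the $(1,2)$ entry changes from $2\sqrt2-3$ to $0$.

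\section{Divergence matrices of arbitrary size}\label{sec:all}

In this section no assumption is made on the domain.

\begin{thm}\label{thm:domain}
Let $D$ be a $2$-monotone pre-codivergence on a domain $\Dc$.
\begin{enumerate}
\item[(i)] There are $\delta>0$ and a function $F$ such that $D(P_0|P_1,P_2)=F(\chi^2(P_0|P_1,P_2))$ whenever $P_1\ll P_0$, $|dP_1/dP_0-1|\le\delta$ and $(P_0,P_2)\in\Dc$.
\item[(ii)] If $D$ is monotone, there are unique $a_1,a_2,\ldots\ge0$ such that
\begin{equation}\label{eq:radial}
D\big(P_0\,\big|\,(1-t)P_0+tP_1,\,P_2\big)=\sum_{k\ge1}a_k\big(t\,\chi^2(P_0|P_1,P_2)\big)^k,\qquad 0\le t<1,
\end{equation}
whenever $(P_0,P_1),(P_0,P_2)\in\Dc$ and $dP_1/dP_0$ is bounded.
\end{enumerate}
\end{thm}

Appendix~\ref{app:sharp} shows that, on a general domain, neither the restriction $t<1$ nor the boundedness of $dP_1/dP_0$ can be removed. The power series comes from the next lemma. Its proof erases the observation at random and forms alternating sums as in the Efron--Stein decomposition \cite{ES}.

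\begin{lemma}\label{lem:erasure}
Let $D$ be monotone, let $X,Y$ be admissible and let $\Gc$ be a sub-$\sigma$-field. Then $X_t:=tX+(1-t)X_\Gc$ is admissible for $t\in[0,1]$, and $g_{XY}(t):=d(X_t,Y)$ is given on $[0,1)$ by a convergent power series in $t$. If $X=Y$, the coefficients are non-negative.
\end{lemma}

\begin{proof}
Pass to $\Omega\times[0,1)$ and let $U$ be the second coordinate, uniform and independent of the first. For a Borel set $A\subset[0,1)$, let $\Gc_A$ be generated by $\Gc$, $U$ and the measurable subsets of $\{U\in A\}$. Then
\[
X^A:=E[X|\Gc_A]=X\ind_{\{U\in A\}}+X_\Gc\ind_{\{U\notin A\}},\qquad E[X^A|\Gc_B]=X^{A\cap B}.
\]
Averaging $X^A$ over $U$ gives $X_{|A|}$, where $|A|$ is the Lebesgue measure of $A$. So $X_t$ is admissible. Using \eqref{eq:proj} twice with $\Gc_B$ and once with the $\sigma$-field of $\Omega$, we find
\begin{equation}\label{eq:intersect}
d(X^A,Y^B)=d(X^{A\cap B},Y^B)=d(X^{A\cap B},Y)=g_{XY}(|A\cap B|).
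\end{equation}

Let $g_\pm:=g_{XX}\pm2g_{XY}+g_{YY}$. Fix $n\ge0$, $t\ge0$ and $h>0$ with $t+nh<1$. For $S\subset\{1,\dots,n\}$, put
\[
A_S:=[0,t)\cup\bigcup_{i\in S}\big[t+(i-1)h,\,t+ih\big).
\]
The divergence matrix of the $2^{n+1}$ densities $X^{A_S},Y^{A_S}$ is positive semi-definite. Evaluate its quadratic form with coefficient $(-1)^{\#S}$ at $X^{A_S}$ and $\pm(-1)^{\#S}$ at $Y^{A_S}$. By \eqref{eq:intersect},
\[
0\le\sum_{S,T}(-1)^{\#S+\#T}g_\pm\big(t+h\,\#(S\cap T)\big)=\Delta_h^ng_\pm(t).
\]
The equality holds because the sum factorizes over $i$. The four possibilities for membership of $i$ in $S$ and $T$ contribute the operator $\theta_h-I-I+I=\Delta_h$, where $\theta_h$ is the shift by $h$. By Lemma~\ref{lem:bernstein}, $g_+$ and $g_-$ are power series with non-negative coefficients on $[0,1)$. Finally $g_{XY}=(g_+-g_-)/4$, and $g_-=0$ if $X=Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:domain}]
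Take a non-constant admissible density $X$, and draw $\eps\in\{-1,1\}$ with $E[\eps|X]=\ind_{\{X>1\}}-P(X>1)$. Then $\eps$ is a sign and $E[X|\eps]=1+\delta\eps$ with $\delta:=E[(X-1)_+]>0$. Thus $Z_{1-\delta,1+\delta}$ is admissible. Proposition~\ref{prop:two} gives (i) with $F:=F_{1-\delta,1+\delta}$, which is defined at least on $[-\delta^2,\delta^2]$ and vanishes at $0$.

For (ii), let $\eps,\eps'$ be independent signs. Apply Lemma~\ref{lem:erasure} to
\[
X=1+\tfrac\delta3(\eps+2\eps'),\qquad Y=1+\tfrac\delta3(-\eps+2\eps'),\qquad\Gc=\sigma(\eps).
\]
Here $g_{XY}(t)=F(\delta^2(4t-1)/9)$. This function is analytic at $t=1/4$, so $F(x)=\sum_{k\ge1}a_kx^k$ in a two-sided neighborhood of $0$. The choice $X=Y=1+\delta\eps$ with trivial $\Gc$ gives $g_{XX}(t)=F(\delta^2t)$. This shows that $a_k\ge0$, and also that \eqref{eq:radial} determines the coefficients.

Now let $X,Y$ be admissible with $X$ bounded, and let $\Gc$ be trivial. For small $t$ we have $|X_t-1|\le\delta$ and
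\[
g_{XY}(t)=F\big(t\Cov(X,Y)\big)=\sum_{k\ge1}a_k\Cov(X,Y)^kt^k .
\]
This identifies the power series in Lemma~\ref{lem:erasure}, which represents $g_{XY}$ on all of $[0,1)$.
\end{proof}

\section{Characterization of the data-processing inequality}\label{sec:main}

On $\Dc_{\chi^2}$ the restrictions in Theorem~\ref{thm:domain} disappear, and each matrix size can be treated separately. Let $\Cc_M$ be the set of finite $M\times M$ $\chi^2$-divergence matrices, that is, of covariance matrices of $M$ square-integrable densities. Their entries lie in $[-1,\infty)$. Replacing each density $X$ by $1+\sqrt t\,(X-1)$ shows that $t\Cc_M\subset\Cc_M$ for $t\in[0,1]$.

\begin{thm}\label{thm:main}
If $D$ is a $2$-monotone pre-codivergence on $\Dc_{\chi^2}$, then there is a unique continuous function $F:[-1,\infty)\to\Rb$ with $F(0)=0$ such that
\begin{equation}\label{eq:rep}
D(P_0|P_1,P_2)=F\big(\chi^2(P_0|P_1,P_2)\big)\qquad\text{for all }(P_0,P_1),(P_0,P_2)\in\Dc_{\chi^2}.
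\end{equation}
Conversely, let $D$ be defined by \eqref{eq:rep} for a continuous $F$ with $F(0)=0$.
\begin{enumerate}
\item[(i)] $D$ is $2$-monotone if and only if $F$ has a continuous, non-negative and non-decreasing derivative on $(0,\infty)$, and
\begin{align}
F'(\sqrt{xy})^2&\le F'(x)F'(y)&&\text{for }x,y>0,\label{eq:pos}\\
|F(-x)-F(-y)|&\le F(x)-F(y)&&\text{for }0\le y\le x\le1.\label{eq:neg}
\end{align}
\item[(ii)] For $M\ge3$, $D$ is $M$-monotone if and only if $F\in C^1(-1,\infty)$ and
\begin{equation}\label{eq:deriv}
F'[A]\ge0\qquad\text{for all }A\in\Cc_M\text{ with entries in }(-1,\infty).
\end{equation}
\item[(iii)] $D$ is monotone if and only if $F(x)=\sum_{k\ge1}a_kx^k$ on $[-1,\infty)$ with all $a_k\ge0$.
\end{enumerate}
\end{thm}

The inequality of \cite[Theorem 4.1]{DSH} is the ``if'' part of (iii) for $F(x)=x$. By (ii), every $3$-monotone pre-codivergence on $\Dc_{\chi^2}$, extended by $+\infty$, is a codivergence in the sense of \cite{DSH}. Its local bilinear form is $F'(0)$ times the Fisher metric. So the local bilinear expansion is a consequence of data processing. This fails for $M=2$, as $F(x)=|x|$ shows.

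We prove \eqref{eq:rep} first for bounded densities and then in general. In the next three lemmas, $D$ is $2$-monotone on $\Dc_{\chi^2}$. The derivation of \eqref{eq:pos} and \eqref{eq:neg} follows \cite[Lemma 2.1 and Proposition 2.3]{hiai}, once the test matrices have been realized by densities.

\begin{lemma}\label{lem:bounded}
There is a unique $F:[-1,\infty)\to\Rb$ with $d(X,Y)=F(\Cov(X,Y))$ for all bounded densities $X,Y$. It is continuous, vanishes at $0$ and satisfies the conditions in Theorem~\ref{thm:main}(i).
\end{lemma}

\begin{proof}
Two pairs of bounded densities take their values in a common interval $[0,b]$. If they have the same covariance, they have the same value of $d$ by Proposition~\ref{prop:two}. Every $c\ge-1$ occurs as a covariance: use $(1+\eps,1+c\eps)$ with a sign $\eps$ if $|c|\le1$, and $X=Y=Z_{0,1+c}$ if $c>0$. This defines $F$, and $F(0)=d(1)=0$.

Let $x,y,h\ge0$ and $0\le z\le\sqrt{xy}$. Choose $u,v\in[0,\infty)^2$ with $|u|^2=x$, $|v|^2=y$ and $u^\top v=z$. Let $\xi_1,\xi_2,\xi_3$ be independent and centered with values in $\{-\eta,1/\eta\}$, so that they have variance one. For small $\eta>0$,
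\[
X=1+u_1\xi_1+u_2\xi_2+\sqrt h\,\xi_3\quad\text{and}\quad Y=1+v_1\xi_1+v_2\xi_2+\sqrt h\,\xi_3
\]
are bounded densities. Lemma~\ref{lem:basic}(ii) with $\Gc=\sigma(\xi_1,\xi_2)$ yields
\begin{equation}\label{eq:incr}
\Delta_hF(x)\ge0,\qquad\big(\Delta_hF(z)\big)^2\le\Delta_hF(x)\,\Delta_hF(y).
\end{equation}
Taking $x=y$ shows that $\Delta_hF$ is non-decreasing on $[0,\infty)$. Thus $F$ is non-decreasing and midpoint convex there, hence convex and continuous on $(0,\infty)$. It is right-continuous at $0$ because $0\le F(h)\le\Delta_hF(1)$.

The right derivative $f$ of $F$ on $(0,\infty)$ is non-negative and non-decreasing. By \eqref{eq:incr}, $f(z)^2\le f(x)f(y)$ for $0<z\le\sqrt{xy}$. In particular $f(z+r)^2\le f(z-r)f(z+4r)$ for small $r>0$. Letting $r\to0$ gives $f(z+)\le f(z-)$. So $f$ is continuous, $f=F'$, and \eqref{eq:pos} holds.

For $0\le y<x\le1$, take signs $\eps,\eps'$ with $E[\eps|\eps']=\sqrt{y/x}\,\eps'$. Inequality \eqref{eq:cs} for $X=1+\sqrt x\,\eps$, $Y=1-\sqrt x\,\eps$ and $\Gc=\sigma(\eps')$ is \eqref{eq:neg}. It also gives continuity on $[-1,0]$.
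\end{proof}

For an unbounded density $X$, approximation by conditional expectations only gives $d(X)\ge F(\Var X)$. To exclude strict inequality we build one square-integrable density that contains infinitely many copies of tails of $X$. The next lemma shows that their contributions add up. For an event $B$ with $P(B)>0$, let
\[
E_BZ:=Z\ind_{B^c}+E[Z|B]\ind_B .
\]
This is the conditional expectation of $Z$ given the measurable subsets of $B^c$.

\begin{lemma}\label{lem:super}
Let $Z$ be a square-integrable density, $Y=Z_\Gc$, and $B\in\Gc$ with $P(B)>0$. Then
\[
d(Z)-d(E_BZ)\ge d(Y)-d(E_BY).
\]
\end{lemma}

\begin{proof}
Since $B\in\Gc$, we have $E[E_BZ|\Gc]=E_BY$. By \eqref{eq:proj}, $d(Z,Y)=d(Y)$ and $d(E_BZ,E_BY)=d(E_BY)$. Put $\beta:=d(Y)-d(E_BY)$. Inequality \eqref{eq:cs} for the conditional expectation $E_B$ becomes $\beta^2\le(d(Z)-d(E_BZ))\,\beta$, and both factors on the right are non-negative.
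\end{proof}

\begin{lemma}\label{lem:L2}
The identity $d(X,Y)=F(\Cov(X,Y))$ holds for all square-integrable densities.
\end{lemma}

\begin{proof}
We begin with the diagonal. Let $X$ be unbounded with law $\mu$, and put $s:=d(X)-F(\Var X)$. The densities $X^{(c)}:=E_{\{X>c\}}X$ are bounded and converge to $X$ in $L^2$ as $c\to\infty$. Since $F$ is continuous and non-decreasing on $[0,\infty)$,
\begin{equation}\label{eq:excess}
0\le s\le d(X)-d(X^{(c)})\qquad\text{for all }c\ge1.
\end{equation}

Choose $1\le c_0\le c_1\le\cdots$ with $E[X^2\ind_{\{X>c_i\}}]\le2^{-i-1}$, and let $\mu_i$ be the restriction of $\mu$ to $(c_i,\infty)$. Then $\kappa:=\sum_{i\ge0}\int x\,d\mu_i\le1$. The measure
\[
\sum_{i\ge0}\mu_i+\frac{1-\kappa}{c_0}\,\delta_{c_0}
\]
is carried by $[c_0,\infty)$ and has first moment $1$, so its mass is at most $1$. Its second moment is at most $1+c_0$. Placing the missing mass at $0$, we obtain a square-integrable density $Z_0$ with values in $\{0\}\cup[c_0,\infty)$, together with disjoint events $B_0,B_1,\dots$ such that $P(Z_0\in\cdot\,,B_i)=\mu_i$. Define $Z_i:=E_{B_i}Z_{i-1}$ for $i\ge1$. We claim that
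\begin{equation}\label{eq:step}
d(Z_{i-1})-d(Z_i)\ge s\qquad\text{for all }i\ge1.
\end{equation}

Fix $i\ge1$ and put $\nu:=P(Z_{i-1}\in\cdot\,,B_i^c)$. We have $Z_{i-1}=Z_0$ on $B_0\cup B_i$. Hence $\nu\ge\mu_0$, and $\nu$ has the same mass and first moment as $\mu-\mu_i$. Moreover $\nu((0,c_0))=0$. It follows that
\[
\int(x-r)_+\,d\nu(x)\ge\int(x-r)_+\,d(\mu-\mu_i)(x)\qquad\text{for all }r\ge0.
\]
Indeed, for $r\ge c_0$ this is a consequence of $\nu\ge\mu_0$. On $[0,c_0]$ the left-hand side is affine in $r$, the right-hand side is convex, and the two agree at $r=0$.

By Lemma~\ref{lem:strassen}, applied conditionally on $B_i^c$, there is a random variable $W$ on $B_i^c$ with $P(W\in\cdot\,,B_i^c)=\mu-\mu_i$ and $E[Z_{i-1}|W,B_i^c]=W$. Put $W:=Z_{i-1}$ on $B_i$. Then $W$ has law $\mu$, $B_i=\{W>c_i\}$ almost surely, and $E[Z_{i-1}|W]=W$. Lemma~\ref{lem:super} and Lemma~\ref{lem:basic}(i) give
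\[
d(Z_{i-1})-d(Z_i)\ge d(W)-d(E_{B_i}W)=d(X)-d(X^{(c_i)}).
\]
Together with \eqref{eq:excess}, this proves \eqref{eq:step}. Summing over $i\le n$ yields $ns\le d(Z_0)<\infty$ for every $n$. Hence $s=0$.

Now let $X,Y$ be square-integrable densities, and let $\Gc_n$ be increasing finite $\sigma$-fields that generate $\sigma(X,Y)$. Then $X_{\Gc_n}\to X$ and $Y_{\Gc_n}\to Y$ in $L^2$. By the diagonal case and the continuity of $F$, the right-hand side of \eqref{eq:cs} for $\Gc_n$ tends to zero. Therefore
\[
d(X,Y)=\lim_nF\big(\Cov(X_{\Gc_n},Y_{\Gc_n})\big)=F\big(\Cov(X,Y)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:bounded} and~\ref{lem:L2} give \eqref{eq:rep} and the necessity in (i).

\medskip\noindent\textit{Necessity in (ii).}
Let $A$ be the covariance matrix of $M$ square-integrable densities that are bounded below by some $\eta>0$. Add $\sqrt h\,\eps$ to each of them, where $\eps$ is one independent sign. Conditioning on the original densities shows that
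\begin{equation}\label{eq:diffpsd}
(\Delta_hF)[A]\ge0\qquad\text{for }0<h\le\eta^2.
\end{equation}
Fix $a\in(0,1)$. With $U$ uniform on $[-a,a]$ and an independent sign $\eps'$, put $X_x:=1+\sqrt a\,\eps'\operatorname{sgn}(x-U)$ for $|x|\le a$. These densities are at least $1-\sqrt a$, and $\Cov(X_x,X_y)=a-|x-y|$. Apply \eqref{eq:diffpsd} to $(X_a,X_x,X_y)$. The Cauchy--Schwarz inequality for the vectors $(1,0,0)$ and $(0,1,-1)$ gives
\[
\big(\Delta_hF(x)-\Delta_hF(y)\big)^2\le2\,\Delta_hF(a)\big(\Delta_hF(a)-\Delta_hF(a-|x-y|)\big).
\]
By the conditions in (i), $F$ is Lipschitz on $[-1,1]$. If $x,y\in[-a,a]$ are points of differentiability with $|x-y|<a$, we obtain
\[
\big(F'(x)-F'(y)\big)^2\le2F'(a)\big(F'(a)-F'(a-|x-y|)\big).
\]
Since $F'$ is continuous at $a$, it is uniformly continuous on a subset of $[-a,a]$ of full measure. So $F$ is the integral of a continuous function on $[-a,a]$. As $a<1$ was arbitrary, $F\in C^1(-1,\infty)$.

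If $A\in\Cc_M$ and $t<1$, then $tA$ is the covariance matrix of densities bounded below by $1-\sqrt t$. Hence \eqref{eq:diffpsd} gives $F'[tA]\ge0$, and $t\to1$ proves \eqref{eq:deriv}.

\medskip\noindent\textit{Sufficiency in (ii).}
By \eqref{eq:cond}, the $\chi^2$-divergence matrices before and after applying $K$ are $A_1=\Cov(\X)$ and $A_0=\Cov(\Y)$, where $\X$ is a vector of densities and $\Y=E[\X|\Gc]$. For $s\in[0,1]$, the components of $\Y+\sqrt s\,(\X-\Y)$ are densities. Their covariance matrix is
\[
A_s=A_0+sB\in\Cc_M,\qquad B:=\Cov(\X-\Y)\ge0 .
\]
For $0<t<1$, condition \eqref{eq:deriv} and Lemma~\ref{lem:schur} give
\[
F[tA_1]-F[tA_0]=t\int_0^1F'[tA_s]\circ B\,ds\ge0 .
\]
Letting $t\to1$ yields \eqref{eq:dpi}.

\medskip\noindent\textit{Sufficiency in (i).}
Keep this notation with $M=2$. Let $x_s,y_s$ be the diagonal entries of $A_s$ and $z_s$ its off-diagonal entry. Put $f:=F'$ on $(0,\infty)$ and $f(0):=f(0+)$. The function $F$ is locally Lipschitz, and $|F'(z)|\le f(|z|)$ almost everywhere by \eqref{eq:neg}. Moreover $f(|z_s|)^2\le f(x_s)f(y_s)$, by \eqref{eq:pos} and the monotonicity of $f$. Hence
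\begin{align*}
|F(z_1)-F(z_0)|&\le|B_{12}|\int_0^1f(|z_s|)\,ds\le\Big(B_{11}\int_0^1f(x_s)\,ds\Big)^{1/2}\Big(B_{22}\int_0^1f(y_s)\,ds\Big)^{1/2}\\
&=\big(F(x_1)-F(x_0)\big)^{1/2}\big(F(y_1)-F(y_0)\big)^{1/2}.
\end{align*}
Both diagonal increments are non-negative, so $F[A_0]\le F[A_1]$.

\medskip\noindent\textit{Proof of (iii).}
If $D$ is monotone, Theorem~\ref{thm:domain} gives $F(tc)=\sum_ka_k(tc)^k$ for all $c\ge-1$ and $0\le t<1$. The series therefore has infinite radius of convergence. It equals $F$ on $(-1,\infty)$, and at $-1$ by continuity. Conversely, such a series satisfies \eqref{eq:deriv} for every $M$ by Lemma~\ref{lem:schur}.
\end{proof}

The assumption $M\ge3$ in (ii) was used only to prove differentiability. If $F\in C^1(-1,\infty)$ is known, then \eqref{eq:deriv} is necessary and sufficient for $M=2$ as well.

The domain in Theorem~\ref{thm:main} cannot be enlarged unless $F=0$. Indeed, if $F\ne0$, then (i) forces $F(x)\to\infty$ as $x\to\infty$. For a density $X\notin L^2$, any $2$-monotone extension would have $d(X)\ge F(\Var X_\Gc)$ for all finite $\Gc$, and these lower bounds are unbounded.

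\section{Explicit families and contraction constants}\label{sec:explicit}

\subsection{Codivergences with a product formula}

By \cite[Proposition 2.6]{DSH}, the codivergences $R_\phi$ with $\phi$ a power function, and in particular $\chi^2$, satisfy
\begin{equation}\label{eq:product}
1+D(P_0\otimes Q_0|P_1\otimes Q_1,P_2\otimes Q_2)=\big(1+D(P_0|P_1,P_2)\big)\big(1+D(Q_0|Q_1,Q_2)\big).
\end{equation}

\begin{prop}\label{prop:product}
Let $M\ge2$. A non-zero pre-codivergence on $\Dc_{\chi^2}$ is $M$-monotone and satisfies \eqref{eq:product} if and only if
\[
D=(1+\chi^2)^\alpha-1\qquad\text{with }\alpha\in\{1,2,\dots\}\cup[M-1,\infty).
\]
\end{prop}

The choice $\alpha=M-1/2$ is $M$-monotone but not $(M+1)$-monotone. Thus no fixed matrix size implies the conclusion of Theorem~\ref{thm:main}(iii).

\begin{proof}
Write $D=F(\chi^2)$. Since $\chi^2$ satisfies \eqref{eq:product} and takes all values in $[-1,\infty)$, the formula for $D$ says that the continuous function $x\mapsto1+F(x-1)$ is multiplicative on $[0,\infty)$. For $F\ne0$ this means that $F(x)=(1+x)^\alpha-1$ with $\alpha>0$.

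Let $J$ be the matrix of ones. Condition \eqref{eq:deriv} reads $(J+A)^{\circ(\alpha-1)}\ge0$, and it holds for the listed exponents by Lemma~\ref{lem:schur}. For non-integer $\alpha<M-1$ we use the test matrix $A=(\eta jk)_{1\le j,k\le M}$ of \cite{FH}. For small $\eta>0$, it is the covariance matrix of the densities $1+j\sqrt\eta\,\eps$ with a sign $\eps$. Put $m:=\lfloor\alpha\rfloor+1\le M-1$. By invertibility of the Vandermonde matrix, there is $v\in\Rb^M$ with $\sum_jv_jj^l=0$ for $0\le l<m$ and $\sum_jv_jj^m=1$. The binomial series gives
\[
v^\top(J+A)^{\circ(\alpha-1)}v=\binom{\alpha-1}{m}\eta^m+O(\eta^{m+1}),
\]
which is negative for small $\eta$.
\end{proof}

\subsection{Strong data processing}

Fix $K$ and a measure $Q_0$ that is not a point mass. The $\chi^2$ contraction coefficient (see \cite{PW}) is
\[
\gamma:=\sup\Big\{\frac{\chi^2(KQ_0|KQ,KQ)}{\chi^2(Q_0|Q,Q)}:\ (Q_0,Q)\in\Dc_{\chi^2},\ Q\ne Q_0\Big\}\le1 .
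\]
It determines the contraction of every monotone codivergence.

\begin{prop}
Let $D=\sum_ka_k(\chi^2)^k$ be a non-zero monotone pre-codivergence on $\Dc_{\chi^2}$, and let $m:=\min\{k:a_k>0\}$. For all $M$ and all $(Q_0,Q_j)\in\Dc_{\chi^2}$,
\[
D(KQ_0|KQ_1,\dots,KQ_M)\le\gamma^m\,D(Q_0|Q_1,\dots,Q_M),
\]
and no smaller constant is possible.
\end{prop}

\begin{proof}
In the setting of \eqref{eq:cond}, we have $\Var(E[W(x)|y])\le\gamma\Var(W(x))$ for bounded $W$, because $1+t(W-E[W])$ is a density for small $t$. By approximation this holds for all $W\in L^2(Q_0)$. Taking linear combinations of the likelihood ratios gives $A_0\le\gamma A_1$ for the $\chi^2$-divergence matrices after and before $K$. By Lemma~\ref{lem:schur}, $A_0^{\circ k}\le\gamma^kA_1^{\circ k}\le\gamma^mA_1^{\circ k}$ for $k\ge m$, and we sum over $k$.

For optimality, take $Q_1=Q_0+t(Q-Q_0)$ and let $t\to0$. The ratio of the $(1,1)$ entries of the two divergence matrices tends to the $m$-th power of the ratio in the definition of $\gamma$.
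\end{proof}

\section{Facts about differences, couplings and entrywise products}\label{sec:facts}

\begin{lemma}[Bernstein; see {\cite[Chapter IV]{widder}}]\label{lem:bernstein}
Let $g:[0,1)\to\Rb$ satisfy $\Delta_h^ng(t)\ge0$ for all $n\ge0$, $t\ge0$ and $h>0$ with $t+nh<1$. Then $g(t)=\sum_{k\ge0}b_kt^k$ on $[0,1)$ with all $b_k\ge0$.
\end{lemma}

\begin{lemma}[Strassen \cite{strassen}]\label{lem:strassen}
Let $\nu_1,\nu_2$ be probability measures on $[0,\infty)$ with the same finite mean. If $\int(x-r)_+\,d\nu_1\le\int(x-r)_+\,d\nu_2$ for all $r\ge0$, then there are random variables $W\sim\nu_1$ and $Z\sim\nu_2$ with $E[Z|W]=W$.
\end{lemma}

\begin{lemma}[Schur; FitzGerald and Horn \cite{FH}]\label{lem:schur}
Let $A,B\ge0$ be $M\times M$ matrices with $M\ge2$. Then $A\circ B\ge0$. Consequently, $A\le B$ implies $0\le A^{\circ k}\le B^{\circ k}$ for all integers $k\ge1$. If $A$ has positive entries, then $A^{\circ\beta}\ge0$ for all real $\beta\ge M-2$.
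\end{lemma}

\section{Conclusion}

On its natural domain, the $\chi^2$-codivergence generates all solutions of the matrix data-processing inequality. Size two forces a solution to be a function of it, size three forces the local bilinear expansion, and all sizes together force a power series with non-negative coefficients.

For $3\le M<\infty$, condition \eqref{eq:deriv} is exact but is not a parametrization of the solutions. Making it explicit is a variant of the fixed-dimension problem for entrywise positivity preservers. A second open question is to describe all the additional solutions, such as those in Appendix~\ref{app:sharp}, that exist on smaller domains.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

(i) We may assume that $\phi$ is not constant. Choose a finitely valued density $X$ with $P(X=1)>0$ such that $\phi(X)$ is not constant. Choose a value $x$ of $X$ with $\phi(x)\ne E[\phi(X)]$, and put $B:=\{X=x\}$, so that $0<P(B)<1$. For $0\le a<1<b$, let $Y$ equal an independent copy of $Z_{a,b}$ on $B$ and $1$ on $B^c$. Then $E[Y|X]=1$. Both $E[\phi(X)]$ and $E[\phi(Y)]$ are positive, since $X$ and $Y$ each equal $1$ with positive probability.

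The statistic $X$ leaves the $(1,1)$ entry of the divergence matrix of $(X,Y)$ unchanged and turns the $(1,2)$ entry into $0$. So \eqref{eq:dpi} forces, for $V_\phi$ and for $R_\phi$,
\[
0=\Cov(\phi(X),\phi(Y))=P(B)\big(\phi(x)-E[\phi(X)]\big)\big(E[\phi(Z_{a,b})]-1\big).
\]
Thus $E[\phi(Z_{a,b})]=1$, that is, $(\phi(a)-1)/(a-1)=(\phi(b)-1)/(b-1)$ for all $a<1<b$. Hence $\phi(x)=1+c(x-1)$ on $[0,\infty)$, and $\phi\ge0$ gives $c\in[0,1]$.

\medskip\noindent
(ii) Fix $0<a<1<b$ and $t\in[0,1]$. Apply Proposition~\ref{prop:two} to the density that equals $Z_{a,b}$ with probability $t$ and $1$ otherwise. This gives $F_{a,b}(t\sigma_{a,b}^2)=t\,E[f(Z_{a,b})]$. Every density $X$ with values in $[a,b]$ has variance at most $\sigma^2_{a,b}$, so $d(X)=c_{a,b}\Var(X)$ for a constant $c_{a,b}$. Any two such intervals carry a common non-constant density, so the constant does not depend on $(a,b)$. \qed

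\subsection{Sharpness of Theorem~\ref{thm:domain}}\label{app:sharp}

\textit{The endpoint $t=1$.} Let the admissible densities be those with $\Var(X)\le1$. Put $d(X,Y):=1$ if $X=Y$ and $\Var(X)=1$, and $d(X,Y):=0$ otherwise. A divergence matrix is a sum of blocks of ones, with one block for each distinct density of variance $1$. A conditional expectation either fixes such a density or lowers its variance. It therefore keeps or deletes each block and creates no new one, so $D$ is monotone by \eqref{eq:cond}. All $a_k$ vanish, but $d(Z_{0,2})=1$.

\medskip\noindent
\textit{Unbounded likelihood ratios.} We use Dixmier's construction of singular traces \cite{dixmier} in its commutative form \cite{DPSS}. For a random variable $H\ge0$, put
\[
T_n(H):=\sup\{E[HW]:\ 0\le W\le1,\ E[W]\le2^{-n}\}.
\]
Replacing $W$ by $E[W|H]$ shows that this depends only on the law of $H$. Taking the maximum of two weights gives the second inequality in
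\[
T_n(H+H')\le T_n(H)+T_n(H')\le T_{n-1}(H+H').
\]
On the cone of all $H\ge0$ with $\sup_nnT_n(H)<\infty$, define $\tau(H)$ as a fixed Banach limit of $(nT_n(H))_n$. By the last display and shift invariance, $\tau$ is additive. So it extends to a positive linear functional on the span of the cone, and $\tau(1)=0$.

Let $V$ be the vector space of random variables $Z$ with $Z^2$ in the cone. Jensen's inequality gives $E[(Z_\Gc)^2W]\le E[Z^2W_\Gc]$, and hence $T_n((Z_\Gc)^2)\le T_n(Z^2)$. By \eqref{eq:cond}, the densities in $V$ form a domain. The pre-codivergence $d(X,Y):=\tau(XY)$ is monotone on it, because
\[
\sum_{j,k}v_jv_k\,d(X_j,X_k)=\tau\Big(\Big(\sum_jv_jX_j\Big)^2\Big).
\]
By the Cauchy--Schwarz inequality, $d(X,Y)=0$ if $X$ is bounded, so all $a_k$ vanish. However, let $X(u)=c/(\sqrt u\,\log(e^2/u))$ on $(0,1)$ with Lebesgue measure, where $c$ normalizes the mean. This function is decreasing, so $T_n(X^2)=c^2/(2+n\log2)$. Therefore $X\in V$, and $d(1-t+tX,X)=tc^2/\log2$ is non-zero for $0<t<1$.

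\end{document}
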